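# The Best State Space Model for Differential Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential TD-learning approximates a value function using the Jacobians of a state space model. A Markov chain has many such models, which share the same target but give different errors. We ask how fast the ∇-LSTD algorithm can be made to converge by choosing the model well. We consider chains with smooth, nondegenerate noise, and models that may switch among finitely many smooth simulators. For discount factor $\beta$, the rate $T^{-1/2}$ is attainable if $\beta K^*<1$ and unattainable if $\beta K^*>1$. Here $K^*$ is the best constant, over all Riemannian metrics, in a gradient inequality for the transition kernel. We then show that bistability slows the algorithm under every model. For a bistable system whose unstable equilibrium has multiplier $\mu$, the best exponent of convergence tends to $\min\{1/2,\log(1/\beta)/\log\mu\}$ as the noise vanishes, in every dimension. Changing the natural model never helps in dimension one, but in dimension two it can turn an arbitrarily slow rate into $T^{-1/2}$.

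## 1 Introduction

Devraj, Kontoyiannis and Meyn [1] proposed learning a value function through its gradient. Their algorithms apply to a Markov chain on $\mathbb R^\ell$ presented in the form
$$X(t+1)=a(X(t),N(t+1)),\tag{1}$$
with i.i.d. disturbances $N(t)$. They use the Jacobians $\mathcal A(t)=\partial_xa(X(t-1),N(t))$ as well as the states. This paper concerns the dependence of the error on the presentation (1). We first recall the algorithm.

### 1.1 Differential TD-learning

Let $P$ be the transition kernel, $\pi$ its invariant law, $c$ a cost function, and $\beta\in(0,1]$. The value function has gradient $\nabla h_\beta=\sum_{t\ge0}\beta^t\nabla P^tc$, where $\beta=1$ corresponds to average cost. Given basis functions $\psi=(\psi_1,\dots,\psi_d)$, the mean-square distance from $\sum_j\theta_j\nabla\psi_j$ to $\nabla h_\beta$ is minimized at $\theta^*=M^{-1}b$, where
$$M=\pi(\nabla\psi^\top\nabla\psi),\qquad b=\pi(\nabla\psi^\top\nabla h_\beta).$$
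Starting from $\varphi(0)=0$, the ∇-LSTD algorithm [1, Algorithm 2] computes
$$\varphi(t)=\beta\mathcal A(t)\varphi(t-1)+\nabla\psi(X(t)),$$
$$b(T)=\frac1T\sum_{t=1}^T\varphi(t)^\top\nabla c(X(t)),\qquad M(T)=\frac1T\sum_{t=1}^T(\nabla\psi^\top\nabla\psi)(X(t)).$$
It returns $\theta(T)=M(T)^{-1}b(T)$, using a pseudo-inverse if necessary.

### 1.2 The choice of model

The target $\theta^*$ depends on the dynamics only through $P$, but the Jacobians are not determined by $P$. For example, one may apply to the disturbance a smooth, state-dependent map that preserves its law. This changes $\mathcal A(t)$ without changing the law of the chain.

The main attraction of ∇-LSTD is that its variance can remain bounded as $\beta\to1$. When it does not, one would like to know whether the chain or the model is responsible. Our question is therefore: *what is the best rate of convergence of ∇-LSTD over all state space models of a given chain?*

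### 1.3 Summary of contributions

We obtain the following results.

(i) The rate attained by a given model is identified in terms of the moments of its Jacobian products (Prop. 3.1). The lower bound holds in probability, not only in mean square.

(ii) Over all models, the critical discount factor for $T^{-1/2}$ convergence is $1/K^*$, where $K^*$ is defined from $P$ alone (Prop. 4.1). Nearly optimal models are constructed.

(iii) A lower bound valid for every model is given in terms of escape rates and folding (Prop. 5.1). It is asymptotically sharp for bistable systems with small noise (Prop. 5.2). For average cost and noise level $\sigma$, no model of such a system has an exponent of convergence above $e^{-c_0/\sigma^2}$.

(iv) The natural model is optimal in dimension one (Prop. 4.3), and can be arbitrarily far from optimal in dimension two (Section 6.3).

One consequence is that Assumptions A1–A3 of [1], which give consistency, do not suffice for the uniform variance bound announced there, even after a change of model (Section 6.1).

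The lower bounds concern ∇-LSTD on the given state space, not arbitrary estimators. The models constructed in (ii) require knowledge of $P$, and they switch among finitely many models of the kind used in [1].

Some remarks on earlier work are in order. For a fixed model, heavy tails of Jacobian products are well known [10, 7, 12]. Monmarché [13] studies their moment exponents for diffusions with additive noise. He observes numerically, for scalar multi-well potentials, that every exponent of order $p>1$ becomes positive at low temperature. Prop. 5.2 proves a discrete-time counterpart, for all models and in all dimensions. It does not address his question about Wasserstein distances, which allow arbitrary couplings.

For a single random draw, Jankowiak and Obermeyer [9] and Jankowiak and Karaletsos [8] improve pathwise derivatives by adding divergence-free fields. Our construction uses their idea. Wu [14] uses rotations of Brownian noise to obtain sufficient conditions for contraction. The inequality defining $K^*$ is of Bakry–Émery type, and its duality with Wasserstein contraction in a fixed metric is due to Kuwada [11]. Topological obstructions to the moment stability of stochastic flows appear in [6]. What is added here is the optimization over all models on an infinite horizon, with matching converses.

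Section 2 describes the admissible models. Section 3 treats a fixed model, Section 4 the optimal one, and Section 5 the obstructions. Examples and conclusions follow in Sections 6 and 7.

## 2 Models and Sensitivities

We write $C_b^1$ for the Banach space of bounded functions with bounded continuous gradient, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Matrices carry the operator norm. The constant $C$ may change from line to line. The chain is stationary on the two-sided time axis unless an initial state is indicated, as in $\mathsf E_x$.

### 2.1 The kernel and its models

The following assumption is in force throughout.

**Assumption B1.**

**B1.1:** $P(x,\cdot)$ is the law of $F(f(x),N)$, where $N$ has a smooth positive density on $\mathbb R^\ell$. The map $f$ is $C^1$ with bounded derivative, and takes values in a closed ball $\mathcal M\subset\mathbb R^{\ell'}$. The map $F$ is smooth, each $F_m=F(m,\cdot)$ is a diffeomorphism of $\mathbb R^\ell$, and $\partial_mF$ is bounded on $\mathcal M\times\mathbb R^\ell$.

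**B1.2:** The density $q_m$ of $F_m(N)$ satisfies, for every $s>1$,
$$\sup_{m\in\mathcal M}\int|\nabla_mq_m|\,dy<\infty,\qquad\sup_{m,m'\in\mathcal M}\int q_m^s\,q_{m'}^{1-s}\,dy<\infty.$$

The main example is $X(t+1)=f(X(t))+\sigma N(t+1)$, with standard Gaussian noise and with $f$ and $Df$ bounded.

The densities $q_m$, $m\in\mathcal M$, have a common positive lower bound on the unit ball, so Doeblin's condition holds. Together with B1.2, this gives a $\rho\in(0,1)$ such that, for bounded Borel $u$,
$$\operatorname{osc}(Pu)\le\rho\operatorname{osc}(u),\qquad\operatorname{Lip}(Pu)\le C\operatorname{osc}(u).\tag{2}$$

A *simulator* of $P$ is a Borel map $a(x,n)$, together with a disturbance law on any Euclidean space, such that $a(x,N)\sim P(x,\cdot)$ for every $x$. As in [1], we require $a$ to be $C^1$ in $x$, with $\sup_{x,n}\|\partial_xa\|<\infty$. The *natural* simulator is $a^\circ(x,n)=F(f(x),n)$.

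A *model*, also denoted $a$, consists of finitely many simulators $a_j$ and a Borel rule $j(x)$. At state $x$, the simulator $a_{j(x)}$ supplies both the next state and the Jacobian. The algorithm itself is unchanged. The models of [1] are those with a single simulator.

Differentiating $\mathsf E[u(a_j(x,N))]$ for fixed $j$ shows that $Pu\in C_b^1$ whenever $u\in C_b^1$, and that every model satisfies
$$\nabla Pu(x)=\mathsf E_x[\mathcal A(1)^\top\nabla u(X(1))].\tag{3}$$
Both conclusions extend to bounded Lipschitz $u$. Indeed, mollifications $u_k$ converge uniformly to $u$, so $Pu_k\to Pu$ in $C_b^1$ by (2). Also $\nabla u_k\to\nabla u$ boundedly and almost everywhere, and $X(1)$ has a density.

By (2), $\|\nabla P^tc\|_\infty\le C\rho^t\|c\|_{C_b^1}$. Thus $\nabla h_\beta$ exists for all $\beta\le1$, regardless of the model.

### 2.2 Growth of the sensitivity process

Put $\mathcal S(s,t)=\mathcal A(t)\cdots\mathcal A(s+1)$, $\mathcal S(s,s)=I$, and $\mathcal S(t)=\mathcal S(0,t)$. Let $L\ge1$ bound the Jacobians of the model. For $p\in[1,2]$ define
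$$r_p(a)=\lim_{t\to\infty}\Big(\sup_x\mathsf E_x\|\mathcal S(t)\|^p\Big)^{1/(pt)},\qquad r_p^*=\inf_a r_p(a).\tag{4}$$
By submultiplicativity, the limit exists and equals the infimum over $t$.

**Lemma 2.1.** *In steady state, $\|\mathcal S(t)\|_p^{1/t}\to r_p(a)$.*

*Proof.* Let $e_t(x)=\mathsf E_x\|\mathcal S(t)\|^p\le L^{pt}$. The density of $\pi$ is a mixture of the $q_m$. By B1.2 and Jensen's inequality, $dP(x,\cdot)/d\pi$ is therefore bounded in $L^s(\pi)$ uniformly in $x$. Hölder's inequality gives
$$e_{t+1}(x)\le L^pPe_t(x)\le C_sL^{pt/s}\,\pi(e_t)^{1-1/s}.$$
Take $pt$-th roots, let $t\to\infty$, and then let $s\to\infty$. The reverse inequality is immediate. ∎

## 3 Convergence Rate for a Given Model

From now on, $p\in[1,2]$ and $\gamma\in[0,1/2]$ are related by
$$\gamma=1-1/p.$$
A model *attains the rate* $\gamma$ if $T^\gamma(\theta(T)-\theta^*)$ is bounded in probability for all $d$ and all $c,\psi_1,\dots,\psi_d\in C_b^1$ with $M>0$. We write $\gamma^*(\beta)$ for the supremum of the rates attained by models of $P$, with $\gamma^*(\beta)=0$ if there are none.

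### 3.1 The moment criterion

**Proposition 3.1.** *Fix a model $a$ and $\beta\in(0,1]$.*

*(i) If $\beta r_p(a)<1$, then $\|b(T)-b\|_p\le CT^{-\gamma}$, and the model attains the rate $\gamma$. If $r_p(a)<1$, the constant can be chosen independent of $\beta$.*

*(ii) If $\beta r_p(a)>1$, the model does not attain the rate $\gamma$. In fact, boundedness in probability fails for all $(c,\psi)$ with $M>0$ outside a meagre subset of $(C_b^1)^{1+d}$.*

*(iii) If $\beta r_p(a)>1$ and $\psi(x)=x$, then $\limsup_T\|\theta(T)\|_p^{1/T}\ge\beta r_p(a)$ for at least one of the costs $c(x)=x_i$.*

### 3.2 Derivation and analysis

Part (ii) rests on two lemmas, proved in Appendix A. The first shows that a large Jacobian product occurs along the trajectory, and the second that it cannot always cancel. Set
$$W_T=\max_{1\le s<t\le T}\beta^{t-s}\|\mathcal S(s,t)\|.$$

**Lemma 3.2.** *If $\beta r_p(a)>1$, then $T^{-1/p}W_T\to\infty$ in probability along a deterministic subsequence.*

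**Lemma 3.3.** *Let $d=1$. There is a constant $C_\ell$ such that, for all $T\ge2$ and $z>0$,*
$$\sup\mathsf P\{T|b(T)-b|>z\}\ge\tfrac18\,\mathsf P\{W_T>2\ell z\},$$
*where the supremum is over $c,\psi$ of $C_b^1$ norm at most $C_\ell$.*

*Proof of Prop. 3.1.* (i) We may bound one component of $b(T)$ at a time, so take $d=1$. Put
$$\xi_{s,k}=\nabla\psi(X(s))^\top\mathcal S(s,s+k)^\top\nabla c(X(s+k)).$$
By (3), its mean is $b_k=\pi(\nabla\psi\cdot\nabla P^kc)=O(\rho^k)$. Expanding the recursion for $\varphi$ gives
$$T(b(T)-b)=\sum_{k<T}\beta^k\sum_{s=1}^{T-k}(\xi_{s,k}-b_k)-\sum_{k\ge0}\beta^k\min(k,T)\,b_k.\tag{5}$$
The last sum is bounded uniformly in $T$ and $\beta$.

Let $\mathcal F_t$ be generated by the states and disturbances up to time $t$. For fixed $k$ and $j\ge0$, define
$$\Delta_{s,j}=\mathsf E[\xi_{s,k}\mid\mathcal F_{s+k-j}]-\mathsf E[\xi_{s,k}\mid\mathcal F_{s+k-j-1}].$$
For $j<k$ we have $\|\Delta_{s,j}\|_p\le C\|\mathcal S(k)\|_p$. For $j\ge k$, the first conditional expectation is a value of $P^{j-k}(\nabla\psi\cdot\nabla P^kc)$, which is within $C\rho^j$ of $b_k$. Hence $|\Delta_{s,j}|\le C\rho^j$ for $j\ge k$, and $\xi_{s,k}-b_k=\sum_j\Delta_{s,j}$.

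For each $j$, the $\Delta_{s,j}$ are martingale differences in $s$. The von Bahr–Esseen inequality [3], $\mathsf E|\sum_s\Delta_{s,j}|^p\le2\sum_s\mathsf E|\Delta_{s,j}|^p$, bounds the $L^p$ norm of (5) by
$$C+CT^{1/p}\sum_{k\ge0}\beta^k\big(k\|\mathcal S(k)\|_p+\rho^k\big).$$
The series converges when $\beta r_p(a)<1$, which proves the bound on $b(T)$.

The same argument with $k=0$ and $p=2$ gives $\|M(T)-M\|_2=O(T^{-1/2})$ for every model. When $M(T)$ is invertible,
$$b(T)-b=M(T)(\theta(T)-\theta^*)+(M(T)-M)\theta^*.$$
So $T^\gamma(\theta(T)-\theta^*)$ is bounded in probability if and only if $T^\gamma(b(T)-b)$ is.

(ii) By this equivalence it suffices to consider the first component, so again take $d=1$. The variable $B_T(c,\psi)=T^\gamma(b(T)-b)$ is bilinear and continuous in $(c,\psi)$. By Fatou's lemma, the sets
$$\mathcal G_k=\{(c,\psi):\ \sup_T\mathsf P\{|B_T(c,\psi)|>k\}\le1/40\}$$
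are closed. Their union contains every pair for which $B_T$ is bounded in probability.

Suppose that some $\mathcal G_k$ has an interior point $(c',\psi')$. We have
$$B_T(c,\psi)=B_T(c'+c,\psi'+\psi)-B_T(c'+c,\psi')-B_T(c',\psi'+\psi)+B_T(c',\psi').$$
After rescaling, this gives a $k'$ such that $\mathsf P\{|B_T(c,\psi)|>k'\}\le1/10$ for all $T$ and all $c,\psi$ of norm at most $C_\ell$. Taking $z=k'T^{1/p}$ in Lemma 3.3 contradicts Lemma 3.2. Each $\mathcal G_k$ is therefore nowhere dense. The set $\{M>0\}$ is open and nonempty, so Baire's theorem completes the proof.

(iii) Let $Z(s,t)=\sum_{s\le s'\le t'\le t}\beta^{t'-s'}\mathcal S(s',t')$. Here $M(T)=I$ and $T\theta(T)=Z(1,T)^\top e_i$. The claim follows from stationarity, Lemma 2.1, and the identity
$$\beta^T\mathcal S(T)=Z(0,T)-Z(1,T)-Z(0,T-1)+Z(1,T-1).\qquad∎$$

## 4 Optimal Models

### 4.1 A criterion in terms of the kernel

A *metric* is a Borel field $G(x)$ of positive definite $\ell\times\ell$ matrices, with $G$ and $G^{-1}$ bounded. Write $\Gamma_G(u)=\nabla u^\top G^{-1}\nabla u$. Let $K(G)$ be the least $K\ge0$ such that, at every point,
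$$\Gamma_G(Pu)\le K^2P\,\Gamma_G(u)\qquad\text{for all }u\in C_b^1.\tag{6}$$
Set $K^*=\inf_GK(G)$. This definition involves no model. For fixed $K$, the constraints (6) are linear in $G^{-1}$.

**Proposition 4.1.** *We have $r_2^*=K^*$. Consequently:*

*(i) If $\beta K^*<1$, some model attains the rate $1/2$.*

*(ii) If $\beta K^*>1$, no model does.*

*(iii) If $K^*<1$, there is one model for which $T\,\mathsf E|b(T)-b|^2$ is bounded over all $T$ and all $\beta\in(0,1]$, for each $c$ and $\psi$ in $C_b^1$.*

### 4.2 Derivation and analysis

Fix a metric $G$. Define the velocity matrix $V_m(y)=\partial_mF(m,F_m^{-1}(y))$, the norm $\|w\|_m^2=\int w^\top Gw\,q_m\,dy$ on vector fields, and
$$H(m,z)=\sup_{u\in C_c^\infty}\int\big(2\nabla u\cdot V_mz-\Gamma_G(u)\big)q_m\,dy,\qquad z\in\mathbb R^{\ell'}.$$
As a supremum of continuous functions, $H$ is lower semicontinuous in $(m,z)$. The next lemma is a weighted form of a standard fact from optimal transport [2, Ch. 8]. It is proved in Appendix B.

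**Lemma 4.2.** *$H(m,z)=\inf\{\|V_mz+w\|_m^2:\ w\in C_c^\infty,\ \operatorname{div}(q_mw)=0\}$.*

*Proof of Prop. 4.1.* Statements (i)–(iii) follow from the identity and Prop. 3.1.

*Step 1: $K^*\le r_2^*$.* Given a model and $r>r_2(a)$, put
$$G(x)=\sum_{t\ge0}r^{-2t}\,\mathsf E_x[\mathcal S(t)^\top\mathcal S(t)].$$
Then $I\le G\le CI$, and $\mathsf E_x[\mathcal A(1)^\top G(X(1))\mathcal A(1)]=r^2(G(x)-I)$. By (3) and the Cauchy–Schwarz inequality,
$$(v\cdot\nabla Pu(x))^2\le r^2\,v^\top G(x)v\;P\Gamma_G(u)(x).$$
Maximizing over $v$ with $v^\top G(x)v=1$ gives $K(G)\le r$.

*Step 2: a simulator that is nearly optimal locally.* Now fix a metric $G$, a number $\varepsilon>0$, and $m_0\in\mathcal M$. The infimum in Lemma 4.2 is computed by an orthogonal projection, which is linear in $z$. Approximating its $\ell'$ columns gives a smooth, compactly supported matrix field $W$ with $\operatorname{div}(q_{m_0}Wz)=0$ for all $z$, and
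$$\|(V_{m_0}+W)z\|_{m_0}^2<H(m_0,z)+\varepsilon,\qquad|z|=1.$$
Let $\Phi_z$ be the time-one flow of the vector field $Wz$. It preserves the density $q_{m_0}$. Define
$$\widetilde F_m=F_m\circ\big(F_{m_0}^{-1}\circ\Phi_{m-m_0}\circ F_{m_0}\big).$$
The map in parentheses preserves the law of $N$ and is the identity outside a fixed compact set. Hence $\widetilde F_{f(x)}(n)$ is a simulator of $P$.

Its velocity matrix $\widetilde V_m(y)$ is continuous and bounded on $\mathcal M\times\mathbb R^\ell$, and $\widetilde V_{m_0}=V_{m_0}+W$. Since $m\mapsto q_m$ is continuous in $L^1$, the quantity $\|\widetilde V_mz\|_m^2$ is continuous in $(m,z)$. By lower semicontinuity of $H$, compactness of the unit sphere, and homogeneity, $m_0$ has a neighborhood in $\mathcal M$ on which
$$\|\widetilde V_mz\|_m^2\le H(m,z)+\varepsilon|z|^2\qquad\text{for all }z.\tag{7}$$

*Step 3: $r_2^*\le K^*$.* Cover $\mathcal M$ by finitely many such neighborhoods. At state $x$, use the simulator of the first neighborhood containing $f(x)$. For $m=f(x)$ and $z=Df(x)v$, the identity (3) for $a^\circ$ and the inequality (6) give
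$$H(m,z)=\sup_u\big\{2v\cdot\nabla Pu(x)-P\Gamma_G(u)(x)\big\}\le K(G)^2\,v^\top G(x)v.$$
The new model has $\mathcal A(1)v=\widetilde V_m(X(1))z$. By (7),
$$\mathsf E_x[\mathcal A(1)^\top G(X(1))\mathcal A(1)]\le(K(G)^2+C\varepsilon)\,G(x),$$
where $C$ depends only on $f$ and $G$. Iteration gives $r_2(a)^2\le K(G)^2+C\varepsilon$. Both $\varepsilon$ and $G$ were arbitrary. ∎

### 4.3 Optimality of the natural model in dimension one

On the line the velocity field is unique [9], so two models differ only by noise that can be averaged out, as in [5].

**Proposition 4.3.** *Let $\ell=1$, and let $\theta^\circ(T)$ be the estimate obtained from the same states using the Jacobians of $a^\circ$. Every model satisfies $\mathsf E[\theta(T)\mid X(0),\dots,X(T)]=\theta^\circ(T)$. Thus $a^\circ$ minimizes every convex risk at every $T$, and $r_p^*=r_p(a^\circ)$.*

*Proof.* The natural Jacobian $\mathcal A^\circ(1)=V_{f(X(0))}(X(1))Df(X(0))$ is a function of the two states. Every continuous, compactly supported $w$ is the derivative of a function in $C_b^1$. So (3) gives $\mathsf E_x[(\mathcal A(1)-\mathcal A^\circ(1))w(X(1))]=0$, and hence $\mathsf E[\mathcal A(1)\mid X(0),X(1)]=\mathcal A^\circ(1)$.

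Given the states, the $\mathcal A(t)$ are independent, and the law of each depends only on $(X(t-1),X(t))$. The conditional mean of $\mathcal S(s,t)$ is therefore $\mathcal S^\circ(s,t)$. Since $M(T)$ is a function of the states, the claims follow by linearity and Jensen's inequality. ∎

## 5 Obstructions Common to All Models

### 5.1 Escape rates and folding

The idea of the next bound is that sensitivity cannot vanish across the region between two nearly absorbing sets. If the chain rarely stays in that region, the sensitivity must be large when it does.

Let $\mathcal C_0,\mathcal C_1$ be nonempty Borel sets at positive distance, and let $0<\delta<1/2$. Define
$$\mathcal D_i=\{x:P(x,\mathcal C_i)\ge1-\delta\},\qquad\mathcal R=(\mathcal D_0\cup\mathcal D_1)^c.$$
The sets $\mathcal D_i$ are disjoint, and closed by (2). The survival rate in $\mathcal R$ is
$$\omega=\lim_{t\to\infty}\Big(\sup_x\mathsf P_x\{X(1),\dots,X(t)\in\mathcal R\}\Big)^{1/t}.$$
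As in (4), the limit is also an infimum.

**Proposition 5.1.** *Let $\nu\ge1$. Suppose that every continuous path from $\mathcal C_0$ to $\mathcal C_1$ passes through $\nu+1$ successive points that lie alternately in the two sets $\mathcal D_0,\mathcal D_1$. Then*
$$r_p^*\ge\nu(1-2\delta)\,\omega^{-\gamma}.$$
*In particular, no model attains the rate $\gamma$ if $\beta\nu(1-2\delta)>\omega^\gamma$.*

*Proof.* Fix a model. For a vector $v$ at $x$, define $|v|_{0,x}=|v|$ and the seminorms
$$|v|_{t,x}=\mathsf E_x\big[\,|\mathcal S(t)v|\;\mathbf 1\{X(0),\dots,X(t-1)\in\mathcal R\}\big]\le L^t|v|.$$
The $t$-length of a polygonal path $y(\cdot)$ is $\int|y'(s)|_{t,y(s)}\,ds$. Let $d_t(y)$ be the infimum of the $t$-lengths of polygonal paths from $\mathcal C_0$ to $y$, and put $l_t=\inf_{\mathcal C_1}d_t$. Then $l_0>0$. We claim that
$$l_{t+1}\ge\nu(1-2\delta)\,l_t.\tag{8}$$

The function $u=\min(d_t,l_t)$ equals $0$ on $\mathcal C_0$ and $l_t$ on $\mathcal C_1$. It satisfies
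$$|u(y+sv)-u(y)|\le\int_0^s|v|_{t,y+s'v}\,ds',$$
so it is bounded and Lipschitz. Apply Lebesgue differentiation along a countable dense set of directions. This shows that, for almost every $y$, we have $|v\cdot\nabla u(y)|\le|v|_{t,y}$ for all $v$.

Since $X(1)$ has a density, (3) and the Markov property give
$$|v\cdot\nabla Pu(x)|\le\mathsf E_x\big[|\mathcal A(1)v|_{t,X(1)}\big]=|v|_{t+1,x},\qquad x\in\mathcal R.$$
Moreover, $Pu\le\delta l_t$ on $\mathcal D_0$, and $Pu\ge(1-\delta)l_t$ on $\mathcal D_1$.

A polygonal path from $\mathcal C_0$ to $\mathcal C_1$ contains $\nu$ nonoverlapping subpaths that join $\mathcal D_0$ and $\mathcal D_1$ and lie in $\mathcal R$ except at their endpoints. Integrating $\nabla Pu$ shows that each has $(t+1)$-length at least $(1-2\delta)l_t$. This proves (8).

On the other hand, Hölder's inequality along a fixed segment from $\mathcal C_0$ to $\mathcal C_1$ gives
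$$l_t\le C\Big(\sup_x\mathsf E_x\|\mathcal S(t)\|^p\Big)^{1/p}\Big(\sup_x\mathsf P_x\{X(1),\dots,X(t-1)\in\mathcal R\}\Big)^{\gamma}.$$
Taking $t$-th roots yields $\nu(1-2\delta)\le r_p(a)\,\omega^\gamma$. The last assertion follows from Prop. 3.1(ii). ∎

### 5.2 The optimal rate with small noise

We now specialize to gradient-like dynamics with several stable equilibria.

**Assumption B2.**

**B2.1:** $P(x,\cdot)=\mathcal N(f(x),\sigma^2I)$, where $f:\mathbb R^\ell\to\mathbb R^\ell$ is bounded and $C^1$ with bounded derivative. The natural model is $a^\circ(x,n)=f(x)+\sigma n$.

**B2.2:** There is a continuous function $U$ with $U(f(x))<U(x)$ whenever $f(x)\ne x$.

**B2.3:** The map $f$ has finitely many fixed points $z$, and the spectral radius $\mu(z)$ of $Df(z)$ differs from $1$ at each. At least two are stable, $\mu(z)<1$, and at least one is unstable, $\mu(z)>1$.

Let $\mu_-$ and $\mu_+$ be the smallest and largest values of $\mu(z)$ over the unstable fixed points.

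**Proposition 5.2.** *Under B2, for every $p\in[1,2]$,*
$$\mu_-^\gamma\le\liminf_{\sigma\to0}r_p^*\le\limsup_{\sigma\to0}r_p(a^\circ)\le\mu_+^\gamma.\tag{9}$$
*There is a $c_0>0$ such that $\gamma^*(1)\le e^{-c_0/\sigma^2}$ for all small $\sigma$. If $\mu_-=\mu_+=\mu$, as when there is a single unstable fixed point, then $K^*\to\sqrt\mu$ and*
$$\lim_{\sigma\to0}\gamma^*(\beta)=\min\Big\{\frac12,\ \frac{\log(1/\beta)}{\log\mu}\Big\}.\tag{10}$$

The proof uses the following estimates, established in Appendix C.

**Lemma 5.3.** *Let $0<\varepsilon<\min_z|\mu(z)-1|$. There are disjoint compact neighborhoods $B_z$ of the fixed points, and constants $\eta>0$, $J$ and $C$ independent of $\sigma$, with these properties.*

*(a) If $z$ is stable, $x\in B_z$ and $|y-f(x)|\le\eta$, then $y\in B_z$.*

*(b) A product of $k$ matrices $Df(x_i)$, with all $x_i\in B_z$, has norm at most $C(\mu(z)+\varepsilon)^k$.*

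*(c) If $z$ is unstable, then $\sup_x\mathsf P_x\{X(1),\dots,X(k)\in B_z\}\le C\sigma^{-\ell}(\mu(z)-\varepsilon)^{-k}$.*

*(d) If $\sigma|N(s)|\le\eta$ for $1\le s\le t$ in the natural model, then $\{1,\dots,t\}$ splits into at most $J$ exceptional times and at most $J$ intervals. During each interval the chain stays in one $B_z$.*

*Proof of Prop. 5.2.* Fix $\varepsilon$ as in the lemma. Set $t=\lceil1/\sigma\rceil$ and $\delta=\mathsf P\{\sigma|N|>\eta\}$. For small $\sigma$ we have $\delta\le e^{-\eta^2/(3\sigma^2)}$. The hypothesis of (d) fails with probability at most $t\delta$.

An *itinerary* is a list of intervals as in (d), with lengths $k_i$ and labels $z_i$. There are at most $(Ct^2)^J$ itineraries, and each has $t-J\le\sum_ik_i\le t$. By (c) and the Markov property, the probability of following a given itinerary is at most
$$C\sigma^{-\ell J}\prod_{i:\ \mu(z_i)>1}(\mu(z_i)-\varepsilon)^{-k_i}.\tag{11}$$
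On that event, (b) gives $\|\mathcal S(t+1)\|\le C\prod_i(\mu(z_i)+\varepsilon)^{k_i}$ for the natural model. Therefore
$$\sup_x\mathsf E_x\|\mathcal S(t+1)\|^p\le C\sigma^{-C}\Lambda^t+t\delta L^{p(t+1)},\qquad\Lambda=\max_{z\text{ unstable}}\frac{(\mu(z)+\varepsilon)^p}{\mu(z)-\varepsilon}>1.$$
As $\sigma\to0$, the second term vanishes and $\sigma^{-C/t}\to1$. Since the limit in (4) is an infimum, $\limsup r_p(a^\circ)^p\le\Lambda$. Letting $\varepsilon\to0$ proves the upper bound in (9).

For the lower bound, let $\mathcal C_0$ be one stable neighborhood $B_z$, and let $\mathcal C_1$ be the union of the other stable neighborhoods. By (a), $\mathcal C_i\subset\mathcal D_i$, so Prop. 5.1 applies with $\nu=1$. A trajectory in $\mathcal R$ has only unstable labels. Hence (11) gives
$$\omega^t\le C\sigma^{-C}(\mu_--\varepsilon)^{-t}+t\delta,$$
and $\limsup\omega\le1/(\mu_--\varepsilon)<1$. Prop. 5.1 yields the lower bound in (9) on letting $\varepsilon\to0$.

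For fixed $\varepsilon$, the same proposition gives $\gamma^*(1)\le\log(1-2\delta)/\log\omega\le C\delta$. The limit of $K^*$ follows from (9) and Prop. 4.1. Finally, for small $\sigma$, Prop. 3.1 shows that $a^\circ$ attains the rate $\gamma$ if $\beta\mu^\gamma<1$, and that no model does if $\beta\mu^\gamma>1$. This proves (10). ∎

## 6 Examples

All three examples have the form $X(t+1)=f(X(t))+\sigma N(t+1)$ with standard Gaussian noise.

### 6.1 A bistable scalar model

Let $f(x)=\tanh(\mu x)$ with $\mu>1$. The fixed points are $0$, with multiplier $\mu$, and two stable points $\pm x^*$. Assumption B2 holds with $U(x)=\big||x|-x^*\big|$.

Assumptions A1–A3 of [1] hold for every $\sigma>0$, with weight $1+x^2$. Indeed, $|X(t)|\le1+\sigma|N(t)|$, the sensitivity $\mathcal S(t)$ is positive and independent of $N(t)$, and
$$\mathsf E_x\mathcal S(t)=(P^{t-1}f)'(x)\le C\rho^t.$$
The algorithm is thus consistent for every $\beta\le1$.

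Nevertheless, if $\beta>\mu^{-1/2}$ and $\sigma$ is small, no model attains the rate $1/2$. With $c(x)=\psi(x)=x$, Prop. 3.1(iii) shows that the mean-square error grows exponentially along a subsequence, under every model. For $\mu=2$, the limit (10) is about $0.15$ at $\beta=0.9$, and about $0.0145$ at $\beta=0.99$.

### 6.2 A folding model

Take any $\ell$ and $\sigma$. Suppose that the first component of $f$ is alternately at least $2$ and at most $-2$ on $\nu+1$ hyperplanes $\{x_1=\text{const}\}$ in the slab $|x_1|\le1$. The other components are unrestricted, subject to B1.

Apply Prop. 5.1 with $\mathcal C_0=\{x_1\le-1\}$, $\mathcal C_1=\{x_1\ge1\}$ and $\delta=\mathsf P\{\sigma N_1>1\}$. This gives $r_1^*\ge\nu(1-2\delta)$. If $\beta\nu(1-2\delta)>1$, then under every model, and for generic $c$ and $\psi$, the estimates $\theta(T)$ are not even bounded in probability.

### 6.3 A planar model that can be repaired

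Oscillation confined to a small disc behaves differently, because the velocity field can be steered around it.

**Proposition 6.1.** *For every $\gamma\in(0,1/2]$ and $\beta_0\in(0,1)$, there is a chain on $\mathbb R^2$ with the following properties. Its natural model fails to attain the rate $\gamma$ for every $\beta\ge\beta_0$. Another model, with a single simulator, attains the rate $1/2$ for every $\beta\le1$.*

*Proof.* Choose $\alpha\in(2/p,2)$, so that $\alpha>1$. Let $\chi$ be smooth and supported in the unit disc, with $0\le\chi\le1$ and $\chi(0)=1$. Take $\sigma=1$ and
$$f(x)=w(x)e_1,\qquad w(x)=\chi(x/\varepsilon)\sin(\varepsilon^{-\alpha}x_1).$$
The constants below do not depend on $\varepsilon$.

In the natural model, $\mathcal S_{11}(t)=\prod_{s<t}\partial_1w(X(s))$. The transition density is bounded below on the unit disc. Hence, as $\varepsilon\to0$,
$$r_p(a^\circ)^p\ge C^{-1}\int|\partial_1w|^p\,dx\ge C^{-1}\varepsilon^{2-\alpha p}\to\infty.$$

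Now let $q_m$ be the density of $\mathcal N(me_1,I)$, for $|m|\le1$, and set
$$\widetilde V_m(y)=e_1-\frac{q_m(0)}{q_m(y)}\big(\partial_2(y_2\chi),\,-\partial_1(y_2\chi)\big)^\top.$$
This field is smooth, equals $e_1$ outside the unit disc, and vanishes at $y=0$. So $|\widetilde V_m(y)|\le C\min(1,|y|)$. It also satisfies $\partial_mq_m+\operatorname{div}(q_m\widetilde V_m)=0$. Its flow $\widetilde F_m$, started from the identity at $m=0$, therefore carries $q_0$ to $q_m$.

Thus $a(x,n)=\widetilde F_{w(x)}(n)$ is a simulator, with
$$\mathcal A(t)=\widetilde V_{w(X(t-1))}(X(t))\,\nabla w(X(t-1))^\top.$$
Multiplying these rank-one matrices gives
$$\|\mathcal S(t)\|\le C\varepsilon^{-\alpha}\prod_{s=1}^{t-1}C\varepsilon^{1-\alpha}\,\mathbf 1\{|X(s)|\le\varepsilon\}.$$
Given the past, each indicator equals one with probability at most $\varepsilon^2$. Hence $r_2(a)\le C\varepsilon^{2-\alpha}\to0$. Prop. 3.1 completes the proof. ∎

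## 7 Conclusions

Apart from the boundary case $\beta K^*=1$, the transition kernel determines through $K^*$ whether some model gives ∇-LSTD the rate $T^{-1/2}$. Poor performance may be an artifact of the model, as in Section 6.3. It may also be intrinsic, as it is for bistable and folding systems.

Three questions remain. We do not know whether switching is needed to approach $K^*$. For $p<2$ we have the lower bound of Prop. 5.1 but no general formula for $r_p^*$, since the construction in Section 4 relies on the linearity of orthogonal projection. Finally, it would be useful to extend the results to degenerate noise and unbounded $f$.

## Appendices

## A Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Let $Y_k=\beta^k\|\mathcal S(k)\|\le L^k$. By Lemma 2.1, $\mathsf EY_k^p$ grows exponentially. Integrating the tail gives
$$\mathsf EY_k^p\le1+pk\log L\,\sup_{u\ge1}u^p\,\mathsf P\{Y_k>u\}.$$
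So there is an $\varepsilon>0$ and, for all large $k$, a level $u_k\ge1$ with
$$\alpha_k:=\mathsf P\{Y_k>u_k\}\ge e^{\varepsilon k}u_k^{-p}.$$
Put $n_k=\lceil k/\alpha_k\rceil$ and $T_k=(k+1)n_k\le4k^2/\alpha_k$. Divide $\{1,\dots,T_k\}$ into $n_k$ blocks $\{s_i,\dots,s_i+k\}$. Let $I_i$ be the indicator of $\{\beta^k\|\mathcal S(s_i,s_i+k)\|>u_k\}$.

By the Markov property and (2), $|\operatorname{Cov}(I_i,I_j)|\le\alpha_k\rho^{|i-j|}$. Chebyshev's inequality gives
$$\mathsf P\{W_{T_k}\le u_k\}\le\mathsf P\Big\{\sum_iI_i=0\Big\}\le\frac C{n_k\alpha_k}\le\frac Ck.$$
Since $u_k^p/T_k\ge e^{\varepsilon k}/(4k^2)\to\infty$, the lemma follows. ∎

*Proof of Lemma 3.3.* Tile $\mathbb R^\ell$ by cubes of side $\tau\le1$, with an independent, uniform random shift. The *core* of a cube is the concentric cube with three quarters of its volume.

By rescaling fixed bump functions, choose $\chi_{Q,i}$ supported in the interior of the cube $Q$, with $\nabla\chi_{Q,i}=e_i$ on its core and with $C_b^1$ norm bounded independently of $\tau$. With independent fair signs, put
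$$\psi=\sum_{Q,i}\epsilon_{Q,i}\,\chi_{Q,i},\qquad c=\sum_{Q,i}\epsilon'_{Q,i}\,\chi_{Q,i}.$$
Both have norm at most a constant $C_\ell$.

On $\{W_T>2\ell z\}$, select from the trajectory alone times $s<t$ and indices $i,j$ with $\beta^{t-s}|\mathcal S_{ji}(s,t)|>2z$. Given the trajectory, with probability at least $1/2$ both $X(s)$ and $X(t)$ lie in cores, say those of $Q$ and $Q'$. The states $X(1),\dots,X(T)$ are almost surely distinct, so they lie in distinct cubes with probability tending to one as $\tau\to0$.

On these events, fix all signs except $\epsilon_{Q,i}$ and $\epsilon'_{Q',j}$. Then $T(b(T)-b)$ is affine in each of these two signs, and the coefficient of their product is
$$\beta^{t-s}\mathcal S_{ji}(s,t)+O(T\pi(Q)).$$
Since $\pi$ has a density, the error term is less than $z$ for small $\tau$, uniformly in $Q$. The coefficient then exceeds $z$ in modulus, so $T|b(T)-b|>z$ for at least one of the four choices of signs. Average over the signs and the shift, and let $\tau\to0$. ∎

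## B Proof of Lemma 4.2

In the Hilbert space with norm $\|\cdot\|_m$, let
$$\mathcal W=\{w\in C_c^\infty:\operatorname{div}(q_mw)=0\},\qquad\mathcal U=\{G^{-1}\nabla u:u\in C_c^\infty\}.$$
The infimum in the lemma is the squared norm of the projection of $V_mz$ onto $\mathcal W^\perp$. The supremum $H(m,z)$ is the squared norm of its projection onto $\overline{\mathcal U}$. It suffices to show that these subspaces coincide.

Integration by parts gives $\mathcal U\subset\mathcal W^\perp$. Conversely, let $w\in\mathcal W^\perp$. Then $Gw\in L^2_{\rm loc}$ annihilates all smooth, compactly supported, divergence-free fields. It is therefore curl-free, and $Gw=\nabla u$ for some $u\in H^1_{\rm loc}$.

Truncating $u$ at levels $\pm k$ approximates $\nabla u$ in $L^2(q_m)$, so we may assume that $u$ is bounded. Multiplying by cutoffs $\chi(y/k)$, with $\chi=1$ near the origin, again approximates $\nabla u$, because $|u\nabla(\chi(y/k))|\le C/k$. Finally, mollify, using that $q_m$ is locally bounded. Thus $w\in\overline{\mathcal U}$. ∎

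## C Proof of Lemma 5.3

At a stable $z$, choose a norm and a small closed ball $B_z$ about $z$ on which $\|Df\|\le\mu(z)+\varepsilon<1$. This gives (b) for stable points, and (a) for small $\eta$.

At an unstable $z$, write $\mu=\mu(z)$ and $\mathbb R^\ell=E\oplus E'$. Here $E$ is the invariant subspace of $Df(z)$ for the eigenvalues of modulus $\mu$, and $E'$ is that for the others. For small $\varepsilon'<\varepsilon/2$, choose norms in which $Df(z)$ multiplies lengths by a factor in $[\mu-\varepsilon',\mu+\varepsilon']$ on $E$, and by at most $\mu-3\varepsilon'$ on $E'$. Give $\mathbb R^\ell$ the maximum of the two norms. Let $B_z$ be a small closed ball about $z$ on which $\|Df-Df(z)\|\le\varepsilon'$. This gives (b).

Part (c) is an elementary case of the volume lemma of [4]. Suppose $x,x'\in B_z$, and $x-x'$ lies in the cone $\{|v_{E'}|\le|v_E|\}$. Then $f(x)-f(x')$ lies in the same cone and is longer by a factor of at least $\mu-2\varepsilon'$. Additive noise cancels in such differences.

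Fix $N(2),\dots,N(k)$, and consider the set of values of $X(1)$ for which $X(1),\dots,X(k)\in B_z$. It meets each line parallel to a fixed nonzero vector of $E$ in a set of diameter at most $C(\mu-\varepsilon)^{-k}$. As it lies in $B_z$, its volume obeys a bound of the same form. Part (c) follows because $X(1)$ is independent of the later noise and has density at most $\sigma^{-\ell}$.

For (d), take the balls so small that $f(B_z)$ is disjoint from $B_{z'}$ whenever $z\ne z'$. For small $\eta$, a step with $\sigma|N|\le\eta$ cannot lead directly from one ball to another. It remains to bound the number of times spent outside $B=\bigcup_zB_z$.

Let $\mathcal K$ be a compact set containing all points within distance one of the range of $f$. By compactness, $U-U\circ f\ge3\kappa$ on $\mathcal K\setminus\operatorname{int}B$ for some $\kappa>0$. Let $\mathcal I$ be a union of open intervals about the values $U(z)$, of total length at most $\kappa$, and put
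$$\widehat U(x)=\int_0^{U(x)}\mathbf 1\{u\notin\mathcal I\}\,du.$$
There is an open neighborhood $B'\subset B$ of the fixed points such that the following hold for all small $\eta\le1$, whenever $x\in\mathcal K$ and $|y-f(x)|\le\eta$:

- If $x\in B'$, then $U(x)$ and $U(y)$ lie in the same interval, so $\widehat U(y)=\widehat U(x)$.
- If $x\notin B'$, then $U(y)\le U(x)$, by compactness and B2.2.
- If $x\notin B$, then $U(y)\le U(x)-2\kappa$, so $\widehat U(y)\le\widehat U(x)-\kappa$.

Thus $\widehat U$ is nonincreasing along $X(1),\dots,X(t)$, and it drops by at least $\kappa$ at each step taken from outside $B$. Since $\widehat U$ is bounded on $\mathcal K$, the number of such steps is bounded. ∎
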